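# The Moreau approximation of a Langevin diffusion has strong order 3/8

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the pathwise accuracy of the approximation on which proximal Markov chain Monte Carlo is built, namely the replacement of a convex potential by its Moreau–Yosida envelope in the Langevin equation. For a regularisation parameter $\lambda$, classical monotonicity arguments give an error of order $\lambda^{1/4}$, whereas polyhedral constraints give $\lambda^{1/2}$. We show that the correct exponent for the class of log-concave targets is $3/8$. Up to logarithms, the error is at most $\lambda^{3/8}$ for every such target, with explicit dependence on the dimension and with no assumption on smoothness, growth or support. A single target in the plane attains this order. The upper bound uses time reversal to find cancellations that monotonicity cannot detect. Two applications are given. First, a suitably relaxed proximal Langevin algorithm, with one proximity mapping per step, has strong order $1/3$ on every log-concave target. Second, Langevin diffusions depend on their convex potential, and reflected Brownian motion on its convex domain, with the sharp Hölder exponent $3/4$, again up to logarithms.

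## 1 Introduction

Bayesian models in imaging and high-dimensional statistics often have log-concave posteriors that are neither smooth nor everywhere positive. Pereyra (2016) proposed to sample from them in two stages. The Langevin diffusion of the target is first replaced by the diffusion of its Moreau approximation, whose drift is Lipschitz and is computed from a proximity mapping. This auxiliary diffusion is then discretised. The same construction underlies many later algorithms (Brosse et al. 2017; Durmus et al. 2018).

The basic question about this construction is how closely it follows the original diffusion. Pereyra (2016, Theorem 3.2) proved mean-square convergence for twice differentiable targets, and gave a rate when the gradient is polynomial. The non-smooth and constrained targets that motivate the method are not covered. In stochastic analysis the same approximation is known as penalisation, and it has been studied since at least Menaldi (1983). To our knowledge, no strong order above $1/4$ has been published for general convex potentials, either for the auxiliary diffusion or for a time discretisation.

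In this paper we find the sharp order. Let $X$ be the Langevin diffusion of a log-concave target on $\mathbb R^n$, and let $X^\lambda$ be its Moreau approximation, driven by the same noise. Put $\varepsilon=n\sqrt\lambda/r$, where $r$ is an inner radius of the target. For $\varepsilon\le1$, a stationary start and a horizon $T$ at least the squared spread of a coordinate, we prove that
$$
\mathbb E\sup_{t\le T}|X^\lambda_t-X_t|^2\le C\,T\,\varepsilon^{3/2}\log^{12}(2n/\varepsilon),
$$
with $C$ an absolute constant. Monotonicity alone gives $T\varepsilon$. The exponent $3/2$ cannot be increased in any dimension $n\ge2$.

The exponent comes from a balance between two effects. The two drifts differ mainly in a layer of width $s=\sqrt\lambda$ where the potential is steep. After reversing time, the errors made in different time windows of length $\tau$ are nearly orthogonal, and together they contribute $s\sqrt\tau$ to the squared error. Their predictable part is smoothed by the noise and contributes $s^2/\sqrt\tau$. The choice $\tau=s$ gives $s^{3/2}$.

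Section 2 introduces the class of targets, the approximations and the earlier results. Section 3 proves the upper bound and constructs a target that attains it. Section 4 applies the method to a proximal Langevin algorithm and to perturbations of the potential. Section 5 concludes.

## 2 Definitions and notations

### 2.1 Convex analysis

We consider probability densities on $\mathbb R^n$ of the form
$$
\pi(x)=e^{-V(x)}/\kappa, \tag{1}
$$
where $V:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, $\inf V=0$ and $0<\kappa<\infty$. After a translation there are always $r,\sigma>0$ such that
$$
\sup_{|x|\le r}V(x)<2n,\qquad \int|x|^2\,d\pi<n\sigma^2 . \tag{2}
$$
Thus (2) only names two length scales and does not restrict the target. If $\pi$ is isotropic, both can be taken to be absolute constants (Fradelizi 1997; Lovász and Vempala 2007, Theorem 5.14).

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

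**Definition 2.1. Moreau approximations.** For $\lambda>0$ let
$$
V_\lambda(x)=\min_z\,\{V(z)+|z-x|^2/2\lambda\},
$$
and denote the minimiser by $\operatorname{prox}_\lambda(x)$. The Moreau approximation of $\pi$ is $\pi_\lambda=e^{-V_\lambda}/\kappa_\lambda$.

We use the following properties, in which $\varepsilon=n\sqrt\lambda/r$.

1. *Regularity.* The function $V_\lambda$ is convex, has infimum zero, and increases to $V$ as $\lambda\downarrow0$. Its gradient $G(x)=\{x-\operatorname{prox}_\lambda(x)\}/\lambda$ satisfies $(x-y)\cdot\{G(x)-G(y)\}\ge\lambda|G(x)-G(y)|^2$.
2. *Dilation.* If $|e|\le rt$, then $V\{z/(1+t)\}\le V(z+e)+2nt$.
3. *Mass and spread.* If $\varepsilon\le2$, then $\kappa\le\kappa_\lambda\le(1+C\varepsilon)\kappa$ and $\int|x|^2d\pi_\lambda\le Cn\sigma^2$. In particular $\pi\le C\pi_\lambda$.
4. *Gradient tails.* If $\varepsilon\le1$, then $\int\exp(\lambda|\nabla V_\lambda|^2/4)\,d\pi_\lambda\le1+C\varepsilon$.

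Property 1 is standard (Bauschke and Combettes 2011). Property 2 holds because $z/(1+t)$ is a convex combination of $z+e$ and $e/t$.

For Property 3, let $\rho$ be a positive random variable with $\mathbb P(\rho\ge t)=\exp(-r^2t^2/2\lambda)$. Property 2 with $e=\operatorname{prox}_\lambda(z)-z$ gives
$$
\exp\{-V_\lambda(z)\}=\exp\{-V(z+e)\}\,\mathbb P(r\rho\ge|e|)\le\mathbb E\exp\big[2n\rho-V\{z/(1+\rho)\}\big].
$$
Integrating, we get $\kappa_\lambda\le\kappa\,\mathbb Ee^{3n\rho}$ and $\int|z|^2e^{-V_\lambda}\le\kappa n\sigma^2\,\mathbb Ee^{5n\rho}$. The claim follows because $\mathbb P(n\rho\ge\varepsilon u)=e^{-u^2/2}$.

Finally, using $\operatorname{prox}_\lambda(x)$ as a candidate in the definition of $V_{2\lambda}(x)$ gives $V_{2\lambda}\le V_\lambda-\lambda|\nabla V_\lambda|^2/4$. The integral in Property 4 is therefore at most $\kappa_{2\lambda}/\kappa_\lambda$.

We shall also need to take the envelope in an auxiliary variable.

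**Definition 2.2. Moreau families.** Let $\Psi(x,w)$ be proper, lower semicontinuous and jointly convex, and put
$$
U_\theta(x)=\min_w\,\{\Psi(x,w)+|w|^2/2\theta\},\qquad\theta>0 .
$$
We call $(U_\theta)$ a Moreau family if each $U_\theta$ is finite and differentiable, and if the minimiser $w_\theta(x)$ and the gradient $\nabla U_\theta(x)$ are Lipschitz in $x$ and locally Lipschitz in $(\theta,x)$. We set
$$
F_\theta=|w_\theta|^2/\theta=-2\theta\,\partial_\theta U_\theta .
$$

The choice $\Psi(x,w)=V(x+w)$ gives the Moreau family $U_\theta=V_\theta$, with $F_\theta=\theta|\nabla V_\theta|^2$.

Call $\theta$ *regular* if the full gradient of $(\theta,x)\mapsto U_\theta(x)$ is differentiable at $(\theta,x)$ for almost every $x$. Almost every $\theta$ is regular, by the theorems of Rademacher and Fubini. Every Moreau family satisfies
$$
U_{2\theta}\le U_\theta-F_\theta/4,\qquad (v\cdot\nabla F_\theta)^2\le4F_\theta\;v^T\nabla^2U_\theta\,v\quad(v\in\mathbb R^n), \tag{3}
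$$
where the second inequality holds at all such points of differentiability. The first follows by using $w_\theta$ as a candidate. For the second, joint convexity of $U$ in $(\theta,x)$ gives $(v\cdot\nabla\partial_\theta U)^2\le\partial_\theta^2U\;v^T\nabla^2Uv$, and concavity of $U$ in $1/\theta$ gives $\theta^2\partial_\theta^2U\le F_\theta$.

### 2.2 Langevin diffusions and proximal algorithms

Let $W$ be an $n$-dimensional Brownian motion. The Langevin diffusion of $\pi$ and its Moreau approximation solve
$$
dX_t\in-\partial V(X_t)\,dt+\sqrt2\,dW_t,\qquad dX^\lambda_t=-\nabla V_\lambda(X^\lambda_t)\,dt+\sqrt2\,dW_t . \tag{4}
$$
The first equation has a unique strong solution in the sense of Cépa (1998), and it includes normal reflection at the boundary of the support. For a starting point with $V(x)<\infty$, the process $X^\lambda$ converges to $X$ in probability as $\lambda\downarrow0$, uniformly on bounded time intervals (Asiminoaei and Răşcanu 1997; Pardoux and Răşcanu 2014, Ch. 4). For either equation, the distance between two solutions driven by the same noise never increases. All the processes that we compare are driven by $W$, with initial values independent of $W$.

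The Euler scheme for $X^\lambda$ with step $h\le\lambda$ is the relaxed proximal chain
$$
Y_{k+1}=\Big(1-\frac h\lambda\Big)Y_k+\frac h\lambda\operatorname{prox}_\lambda(Y_k)+\sqrt2\,\{W_{(k+1)h}-W_{kh}\}. \tag{5}
$$
Up to a factor of two in the time scale, this chain is due to Pereyra (2016), whose proximal unadjusted Langevin algorithm is the case $\lambda=h$.

The closest earlier work concerns reflected diffusions. Słomiński (2013), improving on Menaldi (1983), proved that penalisation has error $\{\lambda\log(1/\lambda)\}^{1/4}$ in a general convex domain and $\{\lambda\log(1/\lambda)\}^{1/2}$ in a polyhedron. Order $1/4$ is also known, up to logarithms, for projection schemes (Słomiński 2001; Bubeck et al. 2018; Lehec 2023). Eisenmann et al. (2022) obtained it for the backward Euler scheme with a subdifferential of polynomial growth. Several of these works allow multiplicative noise, which we do not. Better rates are available under further assumptions, for example for bounded drifts (Dareiotis et al. 2023) and, in distribution, for Lipschitz penalties (Xin and Zhang 2026).

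We now record some standard tools. Let $U$ be convex with Lipschitz gradient, and let $\nu\propto e^{-U}$ be a probability density. The Langevin diffusion of $U$ is reversible for $\nu$. Denote its semigroup by $P_t=e^{t\mathcal L}$ and its Dirichlet form by $\mathcal E(f)=\int|\nabla f|^2d\nu$. For locally Lipschitz $f$ whose gradient grows at most polynomially, the reverse Poincaré inequality states that
$$
|\nabla P_tf|^2\le P_t(f^2)/2t . \tag{6}
$$
See Bakry et al. (2014, Theorem 4.7.2); the case of a Lipschitz gradient follows by mollifying $U$. We also use Borell's inequality $\|X\|_p\le Cp\|X\|_2$, valid for log-concave $X$ and $p\ge2$.

Let $(\mathcal G_j)$ be a filtration and let $p\ge2$. Vector martingale differences satisfy $\|\sum d_j\|_p\le p\|(\sum|d_j|^2)^{1/2}\|_p$ (Burkholder 1988). For nonnegative variables $a_j$ and deterministic indices $i_j$, the dual form of Doob's inequality is
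$$
\Big\|\sum_j\mathbb E(a_j\mid\mathcal G_{i_j})\Big\|_{p/2}\le\frac p2\,\Big\|\sum_ja_j\Big\|_{p/2}. \tag{7}
$$
Consequently, if $N_j$ is $\mathcal G_j$-measurable and $j-2\le i_j\le j$, then
$$
\Big\|\sum_j\{N_j-\mathbb E(N_j\mid\mathcal G_{i_j})\}\Big\|_p\le Cp^{3/2}\Big\|\Big(\sum_j|N_j|^2\Big)^{1/2}\Big\|_p . \tag{8}
$$
Indeed, the even and the odd terms each form a martingale difference sequence. Jensen's inequality and (7) control the conditional expectations in the square function.

## 3 Moreau approximation of Langevin diffusions

### 3.1 Sensitivity to the regularisation parameter

Let $(U_\theta)$ be a Moreau family, and let $X^\theta$ be the Langevin diffusion of $U_\theta$, with an initial value that does not depend on $\theta$. By Gronwall's lemma the path is locally Lipschitz in $\theta$. Fix a regular $\theta$ and drop it from the notation. Put $H_t=\nabla^2U(X_t)$, and define $\xi$ and $\Phi$ by
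$$
\dot\xi_t=-H_t\xi_t+\tfrac12\nabla F(X_t),\quad\xi_0=0,\qquad\dot\Phi_t=-H_t\Phi_t,\quad\Phi_0=\mathbb I_n . \tag{9}
$$
Then $\xi_t=\theta\,\partial_\theta X_t^\theta$, and $\Phi_t$ is the derivative of $X_t$ with respect to its initial point. To justify this, note that $X_t$ has a density for $t>0$, so the path spends no time in the null set where differentiability fails. The difference quotients are bounded, and they converge to the solutions of (9) by dominated convergence and Gronwall's lemma. The same reasoning allows us to differentiate time integrals of $F(X_t)$.

By (3),
$$
\frac d{dt}|\xi_t|^2=-2\xi_t^TH_t\xi_t+\xi_t\cdot\nabla F(X_t)\le\tfrac12F(X_t). \tag{10}
$$
This is the monotonicity estimate. For $U_\theta=V_\theta$ it gives order $1/4$, through Property 4. The next theorem improves on it.

**Theorem 3.1.** *Let $\theta$ be regular, and suppose that $\nu\propto e^{-U}$ is a probability density. Assume that, for some $r,T>0$, $C_0\ge1$ and $\varepsilon\in(0,1]$:*

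*(a) $U\le\inf U+3n$ on $\{|x|\le r\}$, and $\int|x|^2d\nu\le C_0nT$;*

*(b) $\int e^{F/4}d\nu\le C_0$;*

*(c) $F\le\varepsilon(1+\sqrt F)(1+r|\nabla U|/n)$.*

*If $X_0\sim\nu$, then for every $p\ge2$*
$$
\Big\|\sup_{t\le T}|\xi_t|\Big\|_p\le C\sqrt T\,\varepsilon^{3/4}\{p+\log(2n/\varepsilon)\}^6 ,
$$
*where $C$ depends only on $C_0$.*

*Proof.* By monotonicity of the $L^p$ norms we may assume that $p\ge\log(2n/\varepsilon)$. Let $K$ be the least positive integer with $2^K\ge n/\varepsilon$, and put $\tau_k=2^{k-K}T$. Then
$$
\varepsilon T/2n\le\tau_0\le\varepsilon T/n,\qquad K\le Cp,\qquad2^K\le e^p .
$$
In particular, a maximum over $2^K$ variables costs at most a factor $e$ in $L^p$. For an interval $I$ write $A(I)=\int_IF(X_u)\,du$. For $0\le k<K$ and $0\le j<2^{K-k}$, let $I_{k,j}=[j\tau_k,(j+1)\tau_k]$.

*Step 1: occupation estimates.* For $I=[a,b]$ set
$$
S=\int_IX_u\cdot\nabla U(X_u)\,du-n|I|,\qquad O=\tfrac12(|X_b|^2-|X_a|^2).
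$$
Itô's formula gives $S+O=\sqrt2\int_IX_u\cdot dW_u$. By reversibility, $S-O$ has the same law as $S+O$. The Burkholder–Davis–Gundy inequality, whose constant is $C\sqrt p$, and Borell's inequality therefore give
$$
\|S\|_p\le\|S+O\|_p\le Cp^{3/2}\sqrt{nT|I|}.
$$
By convexity and (a), we have $(y-x)\cdot\nabla U(x)\le3n$ whenever $|y|\le r$. Hence $r|\nabla U(x)|\le x\cdot\nabla U(x)+3n$, and
$$
\Big\|\int_I\{1+r|\nabla U(X_u)|/n\}\,du\Big\|_p\le Cp^{3/2}\big(|I|+\sqrt{T|I|/n}\big).
$$

Where $F\le8p^2$, assumption (c) bounds $F$ by $Cp\varepsilon(1+r|\nabla U|/n)$. Where $F>8p^2$, we have $F^p\le(8p)^pe^{F/4-p^2}$. By (b), this second part of $F$ has $L^p(\nu)$ norm at most $Cpe^{-p}\le Cp\varepsilon$. It follows that
$$
\|A(I)\|_p\le Cp^{5/2}\varepsilon\big(|I|+\sqrt{T|I|/n}\big).
$$
Since $\tau_k\ge\varepsilon T/2n$, we obtain
$$
\|A([0,T])\|_p\le Cp^{5/2}\varepsilon T,\qquad\big\|\max_jA(I_{k,j})\big\|_p\le Cp^{5/2}\sqrt\varepsilon\,\tau_k . \tag{11}
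$$

*Step 2: time reversal.* Fix $t\le T$, and let $\Phi(t,u)$ be the propagator of $\dot v=-Hv$ from time $u$ to time $t$. Then
$$
\xi_t=\tfrac12\int_0^t\Phi(t,u)\nabla F(X_u)\,du .
$$
This integrand depends on the future of the path. However, $H$ is symmetric, so the matrix $\widehat\Phi_u=\Phi(t,t-u)^T$ solves $\frac{d}{du}\widehat\Phi_u=-H_{t-u}\widehat\Phi_u$ with $\widehat\Phi_0=\mathbb I_n$. The reversed path $(X_{t-u})_{u\le t}$ has the same law as $(X_u)_{u\le t}$. Hence $\xi_t$ has the same law as $B([0,T])$, where
$$
B(I)=\tfrac12\int_{I\cap[0,t]}\Phi_u^T\nabla F(X_u)\,du .
$$
The integrand is now adapted to the natural filtration $(\mathcal F_u)$.

We need two bounds on $B$. First, (3) and the Cauchy–Schwarz inequality, applied to each coordinate, give
$$
|B(I)|^2\le A(I)\int_I\operatorname{tr}(\Phi_u^TH_u\Phi_u)\,du .
$$
The integral of this trace over $[0,\infty)$ is at most $n/2$, because $\frac d{du}\operatorname{tr}(\Phi_u^T\Phi_u)=-2\operatorname{tr}(\Phi_u^TH_u\Phi_u)$. Thus $\sum_j|B(I_{0,j})|^2\le\frac n2\max_jA(I_{0,j})$. Using (11) and $n\tau_0\le\varepsilon T$, we get
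$$
\Big\|\Big(\sum_j|B(I_{0,j})|^2\Big)^{1/2}\Big\|_p\le Cp^{5/4}\sqrt T\,\varepsilon^{3/4}. \tag{12}
$$

Second, for $j\ge1$ put $a=(j-1)\tau_k$ and define
$$
M_{k,j}=\mathbb E\{B(I_{k,j})\mid\mathcal F_a\}.
$$
Let $\psi(x)=\int_{I_{k,j}\cap[0,t]}P_{u-j\tau_k}F(x)\,du$. The Markov property and the chain rule give $M_{k,j}=\frac12\Phi_a^T\nabla P_{\tau_k}\psi(X_a)$. Differentiation under the expectation is legitimate because $\|\Phi_u\|_{\rm op}\le1$ and $\nabla F$ grows at most linearly. By (6) and Jensen's inequality,
$$
|M_{k,j}|^2\le\mathbb E\{A(I_{k,j})^2\mid\mathcal F_a\}/8\tau_k .
$$
Also $\sum_jA(I_{k,j})^2\le A([0,T])\max_jA(I_{k,j})$. Hence (7), Hölder's inequality and (11) yield, for every $k$,
$$
\Big\|\Big(\sum_{j\ge1}|M_{k,j}|^2\Big)^{1/2}\Big\|_p\le Cp^3\sqrt T\,\varepsilon^{3/4}. \tag{13}
$$

*Step 3: summation over scales.* For $j\in\{2i,2i+1\}$ with $i\ge1$, put
$$
\overline M_{k,j}=\mathbb E\{M_{k,j}\mid\mathcal F_{(2i-2)\tau_k}\}.
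$$
Then $\overline M_{k,2i}+\overline M_{k,2i+1}=M_{k+1,i}$. Telescoping over $k$ gives
$$
B([0,T])=B(I_{0,0})+\sum_{j\ge1}\{B(I_{0,j})-M_{0,j}\}+\sum_{k=0}^{K-1}\Big\{M_{k,1}+\sum_{j\ge2}(M_{k,j}-\overline M_{k,j})\Big\}.
$$
After a shift of indices, each sum over $j$ has the form (8) for the filtration $(\mathcal F_{j\tau_k})_j$. The single terms $B(I_{0,0})$ and $M_{k,1}$ are bounded by the corresponding square functions. By (12) and (13),
$$
\|\xi_t\|_p\le C(p^{11/4}+Kp^{9/2})\sqrt T\,\varepsilon^{3/4}\le Cp^6\sqrt T\,\varepsilon^{3/4}.
$$

Finally, (10) gives
$$
\sup_{t\le T}|\xi_t|^2\le\max_j|\xi_{j\tau_0}|^2+\tfrac12\max_jA(I_{0,j}).
$$
The first maximum costs a constant factor, and the second is controlled by (11). $\square$

The use of reversibility in Step 1 is the forward–backward device of Lyons and Zheng (1988). Bounding the total force by means of an inner ball is also classical (Cépa 1998; Lehec 2023, Lemma 6). The decomposition in Step 3 is in the spirit of Peligrad and Utev (2005). The gain over (10) comes from Step 2, which makes the sensitivity accessible to martingale methods.

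### 3.2 Convergence properties

**Theorem 3.2.** *Suppose that (1) and (2) hold, that $\varepsilon=n\sqrt\lambda/r\le1$ and that $T\ge\sigma^2$. Let $X_0^\lambda=X_0$ have a density bounded by $\beta\pi$. Then for every $p\ge2$*
$$
\Big\|\sup_{t\le T}|X_t^\lambda-X_t|\Big\|_p\le C\beta^{1/p}\sqrt T\,\varepsilon^{3/4}\{p+\log(2n/\varepsilon)\}^6 .
$$

*Proof.* For regular $\theta\le\lambda$, we apply Theorem 3.1 to $U_\theta=V_\theta$ with $\varepsilon_\theta=n\sqrt\theta/r$. Assumptions (a) and (b) hold with an absolute $C_0$, by (2) and Properties 1, 3 and 4. Assumption (c) holds because $F_\theta=\varepsilon_\theta\sqrt{F_\theta}\;r|\nabla V_\theta|/n$.

The initial density is at most $C\beta\pi_\theta$, so the bound of Theorem 3.1 holds for this initial law with an extra factor $(C\beta)^{1/p}$. For $0<\mu<\lambda$ we have $X^\lambda_t-X^\mu_t=\int_\mu^\lambda\xi_t^\theta\,d\theta/\theta$. Minkowski's inequality gives
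$$
\Big\|\sup_{t\le T}|X_t^\lambda-X_t^\mu|\Big\|_p\le C\beta^{1/p}\sqrt T\int_0^\lambda\varepsilon_\theta^{3/4}\{p+\log(2n/\varepsilon_\theta)\}^6\,\frac{d\theta}\theta .
$$
The integral is at most $C\varepsilon^{3/4}\{p+\log(2n/\varepsilon)\}^6$. Let $\mu\downarrow0$ and apply Fatou's lemma. $\square$

Since all moments are controlled, the restriction on the initial law can be removed.

**Corollary 3.1.** *For every target (1), every $T>0$ and every starting point $x$ with $V(x)<\infty$,*
$$
\Big\|\sup_{t\le T}|X_t^\lambda-X_t|\Big\|_2=O\{\lambda^{3/8}\log^6(1/\lambda)\}\qquad(\lambda\downarrow0).
$$

To see this, increase $T$ to $\sigma^2$ if necessary. Start both processes from $(1-\lambda)x+\lambda\Upsilon$, where $\Upsilon$ is uniform on the ball of radius $r$. At such points $V\le\max\{V(x),2n\}$, so we may take $\beta=O(\lambda^{-n})$. Apply Theorem 3.2 with $p=2+\log\beta$. Moving the initial point back to $x$ changes each path by $O(\lambda)$.

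### 3.3 A target that attains the order

**Theorem 3.3.** *For each $n\ge2$ there is a target (1) such that, if $X_0^\lambda=X_0\sim\pi$, then for all sufficiently small $\lambda$*
$$
\sup_{t\le1}\|X_t^\lambda-X_t\|_2\ge c\,\lambda^{3/8}\log^{-7}(1/\lambda).
$$

The idea is to hide a polygonal wall behind a steep radial ramp. The true diffusion reaches the wall and is pushed sideways by it. The proximity mapping sees only the circle at the foot of the ramp.

*Proof.* It suffices to treat $n=2$, since we may append independent Gaussian coordinates.

*Step 1: a test functional.* Let $Q$ be smooth with bounded derivatives. For a continuous adapted process $Z$, put
$$
\mathcal J(Z)=Q(Z_1)-Q(Z_0)-\int_0^1\Delta Q(Z_t)\,dt-\sqrt2\int_0^1\nabla Q(Z_t)\cdot dW_t .
$$
The Itô isometry gives
$$
\|\mathcal J(Z)-\mathcal J(Z')\|_2\le C\|Q\|_{C^3}\sup_{t\le1}\|Z_t-Z'_t\|_2 . \tag{14}
$$
We claim that the stationary diffusion of any target (1) satisfies
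$$
\mathbb E\,\mathcal J(X)^2\ge\frac{\{\int\operatorname{div}(f\nabla Q)\,d\pi\}^2}{\int(f^2+|\nabla f|^2)\,d\pi} \tag{15}
$$
for every compactly supported Lipschitz $f$ for which the denominator is nonzero. This is a form of the variational bound of Kipnis and Varadhan (1986).

Consider first the target $\pi_\mu$. Itô's formula gives $\mathcal J(X^\mu)=-\int_0^1g(X_t^\mu)\,dt$, where $g=\nabla Q\cdot\nabla V_\mu$. For $u\ge0$ we have $2\int_0^1(1-t)e^{-ut}dt\ge1/(1+u)$. In stationarity, the spectral theorem therefore gives
$$
\mathbb E\,\mathcal J(X^\mu)^2\ge\langle g,(1-\mathcal L)^{-1}g\rangle\ge\frac{\langle g,f\rangle^2}{\langle f,f\rangle+\mathcal E(f)} .
$$
Integration by parts gives $\langle g,f\rangle=\int\operatorname{div}(f\nabla Q)\,d\pi_\mu$, which proves (15) for $\pi_\mu$.

As $\mu\downarrow0$, dominated convergence shows that $\pi_\mu\to\pi$ in total variation and in quadratic Wasserstein distance. Couple the initial values optimally. Non-expansiveness, Theorem 3.2 and (14) then give $\mathcal J(X^\mu)\to\mathcal J(X)$ in $L^2$, and (15) follows.

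*Step 2: the target.* Write $e_\alpha=(\cos\alpha,\sin\alpha)$. For $k\ge1$ let $J_k=[1/(2k+1),1/(2k)]$ and $m_k=2^k$. Define
$$
\mathcal P=\{x:\ |x|\le2,\ \ x\cdot e_\alpha\le1\text{ for all }k\text{ and all }\alpha\in J_k\cap m_k^{-1}\mathbb Z\},
$$
$$
V(x)=\sup_k\,\sup_{\alpha\in J_k}m_k^2\,(x\cdot e_\alpha-1)_+\quad(x\in\mathcal P),\qquad V(x)=\infty\quad(x\notin\mathcal P).
$$
This function is convex and lower semicontinuous, and it vanishes on the unit disc. It defines a target (1) that satisfies (2) with $r=1$ and $\sigma=2$.

Given a small $\lambda$, let $k$ be the least integer such that $m=m_k$ satisfies $\lambda m^4\ge24\log(1/\lambda)$. Then
$$
k\asymp\log(1/\lambda),\qquad m^4\asymp\lambda^{-1}\log(1/\lambda).
$$
Let $\alpha_0$ be the midpoint of $J_k$ and $\ell\asymp k^{-2}$ its length. Fix a nonzero smooth function $b$ supported in $(-1/4,1/4)$. Fix also a smooth function $\chi$ that vanishes near zero and equals one on $[1/2,\infty)$. In polar coordinates put
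$$
Q(\rho e_\alpha)=\chi(\rho)\,b\{(\alpha-\alpha_0)/\ell\}.
$$
Then $|\nabla Q|\le Ck^2$ and $\|Q\|_{C^3}\le Ck^6$. Moreover $\nabla Q(x)$ is orthogonal to $x$ for $|x|\ge1/2$.

*Step 3: the functional is large for $X$.* Consider the region $|\alpha-\alpha_0|\le\ell/4$, $|\rho-1|\le1/m$. For large $k$ we have $(1+1/m)\cos(\ell/4)<1$, so the arcs other than $J_k$ have no effect there. Let $\bar\alpha$ be the point of $m^{-1}\mathbb Z$ nearest to $\alpha$. In this region the boundary of $\mathcal P$ is the polygonal curve $\rho=\varrho(\alpha)=1/\cos(\alpha-\bar\alpha)$. On and inside this curve, $V=m^2(\rho-1)_+\le1$.

Fix a smooth odd function $\zeta$ of period one that is positive on $(0,1/2)$, and take
$$
f(\rho e_\alpha)=b'\{(\alpha-\alpha_0)/\ell\}\,\zeta(m\alpha)\,(1-m|\rho-1|)_+ .
$$
We have $|\nabla f|\le Cm$ on a support of area at most $C/m$. The denominator in (15) is therefore at most $Cm$.

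On the support of $f$, the density is radial inside $\mathcal P$ and $\nabla Q$ is tangential. The divergence theorem and the identity $\varrho'/\varrho=\tan(\alpha-\bar\alpha)$ give
$$
\int\operatorname{div}(f\nabla Q)\,d\pi=-\frac1{\kappa\ell}\int b'\Big(\frac{\alpha-\alpha_0}\ell\Big)^2\zeta(m\alpha)\tan(\alpha-\bar\alpha)\,\{1-m(\varrho-1)\}\,e^{-m^2(\varrho-1)}\,d\alpha .
$$
The last two factors are bounded below by a positive constant. The product $\zeta(m\alpha)\tan(\alpha-\bar\alpha)$ is nonnegative, and its mean over each period is at least $c/m$. Since $m\ell\to\infty$, the right-hand side has absolute value at least $c/m$. By (15),
$$
\|\mathcal J(X)\|_2\ge c\,m^{-3/2}. \tag{16}
$$

*Step 4: the functional is negligible for $X^\lambda$.* On the unit disc $\nabla V_\lambda=0$. If $\alpha\in J_k$ and $0\le u\le m^2$, then $ue_\alpha\in\partial V(e_\alpha)$. Hence $\operatorname{prox}_\lambda(\rho e_\alpha)=e_\alpha$ for $1\le\rho\le1+\lambda m^2$, and $\nabla V_\lambda$ is radial at these points. Further out on the same ray, convexity gives $|\nabla V_\lambda|\ge m^2$.

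Thus $\nabla Q\cdot\nabla V_\lambda$ vanishes unless $\lambda|\nabla V_\lambda|^2\ge\lambda m^4$. By Properties 3 and 4,
$$
\mathbb E\,\mathcal J(X^\lambda)^2\le C\int(\nabla Q\cdot\nabla V_\lambda)^2d\pi_\lambda\le Ck^4\lambda^{-1}e^{-\lambda m^4/8}\le Ck^4\lambda^2=o(m^{-3}).
$$
Together with (14) and (16), this gives $\sup_{t\le1}\|X^\lambda_t-X_t\|_2\ge ck^{-6}m^{-3/2}$, which implies the theorem. $\square$

## 4 Applications

### 4.1 A proximal Langevin algorithm of strong order 1/3

Theorem 3.2 shows that smoothing costs less than (10) suggests. We can therefore afford to take $\lambda$ somewhat larger than $h$ in (5), which reduces the discretisation error.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $h\le\lambda\le T$ and $Y_0=X_0$. The chain (5) satisfies*
$$
\mathbb E\max_{kh\le T}|Y_k-X_{kh}|^2\le C\beta T\big\{\varepsilon^{3/2}\log^{12}(2n/\varepsilon)+\varepsilon\,h^2/\lambda^2\big\}.
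$$
*In particular, if $\eta=n^2h/r^2\le1$ and $\lambda=h\eta^{-1/9}\le T$, then*
$$
\mathbb E\max_{kh\le T}|Y_k-X_{kh}|^2\le C\beta T\,\eta^{2/3}\log^{12}(2n/\eta).
$$

Thus the choice $\lambda\asymp h^{8/9}$ gives strong order $1/3$, up to logarithms, for every log-concave target. The uniform law on the ball of radius $r$ is always an admissible initial law, for some finite $\beta$.

*Proof.* By Theorem 3.2 and Property 3, it suffices to bound $\mathbb E\max_k|Y_k-X^\lambda_{kh}|^2$ by $CT\varepsilon h^2/\lambda^2$ when $Y_0=X_0^\lambda\sim\pi_\lambda$.

Write $G=\nabla V_\lambda$ and $\mathcal I=\int|G|^2d\pi_\lambda$. Property 4 gives $\mathcal I\le C\varepsilon/\lambda$. Since $0\le\nabla G\le\lambda^{-1}\mathbb I_n$, integration by parts gives
$$
\mathcal E(G)\le\lambda^{-1}\int\operatorname{div}G\,d\pi_\lambda=\mathcal I/\lambda .
$$
The local error is $E_k=\int_0^h\{G(X^\lambda_{kh+t})-G(X^\lambda_{kh})\}\,dt$. We remove its conditional mean with the corrector
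$$
\varphi=a(-\mathcal L)G,\qquad a(u)=\frac{\int_0^h(1-e^{-tu})\,dt}{1-e^{-hu}}\in[0,h].
$$
It satisfies $\int|\varphi|^2d\pi_\lambda\le h^2\mathcal I$, $\mathcal E(\varphi)\le h^2\mathcal E(G)$ and $(P_h-1)\varphi=\int_0^h(P_t-1)G\,dt$.

Put $\varphi_k=\varphi(X^\lambda_{kh})$. The variables $d_k=E_k-(\varphi_{k+1}-\varphi_k)$ are then martingale differences. The spectral bound $\mathbb E|f(X^\lambda_t)-f(X^\lambda_0)|^2\le2t\,\mathcal E(f)$ gives $\mathbb E|d_k|^2\le6h^3\mathcal I/\lambda$.

Let $R_k=X^\lambda_{kh}-Y_k+\varphi_k$ and $\Gamma_k=G(X^\lambda_{kh})-G(Y_k)$, so that $R_{k+1}=R_k-h\Gamma_k-d_k$. By Property 1 and $h\le\lambda$,
$$
|R_k-h\Gamma_k|^2\le|R_k|^2-h\lambda|\Gamma_k|^2+2h|\varphi_k||\Gamma_k|\le|R_k|^2+h|\varphi_k|^2/\lambda .
$$
Define $S=|R_0|^2+\sum_{(k+1)h\le T}(h|\varphi_k|^2/\lambda+|d_k|^2)$, so that $\mathbb ES\le8Th^2\mathcal I/\lambda$. Summing the recursion gives
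$$
\max_k|R_k|^2\le S+2\max_k\Big|\sum_{i<k}(R_i-h\Gamma_i)\cdot d_i\Big| .
$$
By Davis's inequality, the last term has expectation at most
$$
C\,\mathbb E\big\{(\max_k|R_k|^2+S)^{1/2}S^{1/2}\big\}\le\tfrac12\mathbb E\max_k|R_k|^2+C\,\mathbb ES .
$$
Hence $\mathbb E\max_k|R_k|^2\le CTh^2\mathcal I/\lambda$.

The forward–backward martingale decomposition (Lyons and Zheng 1988) and Doob's inequality give
$$
\mathbb E\max_k|\varphi_k|^2\le2\,\mathbb E|\varphi_0|^2+CT\mathcal E(\varphi)\le CTh^2\mathcal I/\lambda .
$$
This proves the first assertion. For the second, the stated choice of $\lambda$ gives $\varepsilon=\eta^{4/9}$ and $h/\lambda=\eta^{1/9}$. $\square$

Related estimates for the stationary bias of Langevin algorithms are given by Pedrotti and Whalley (2026) and by Xin and Zhang (2026). The latter also use a discrete Poisson corrector.

### 4.2 Perturbation of the potential and of the constraints

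A convex model may be approximated in other ways, for instance by replacing a constraint set with a polytope. We say that two potentials $V,\widetilde V$ are *$\delta$-close* if, with $\varepsilon=n\delta/r$, we have for all $x$
$$
\min_{|e|\le\delta}\widetilde V(x+e)\le V(x)+\varepsilon,\qquad\min_{|e|\le\delta}V(x+e)\le\widetilde V(x)+\varepsilon .
$$
This is a bound on a Hausdorff distance between the epigraphs. For uniform laws on convex bodies, it says that the bodies are within Hausdorff distance $\delta$. In that case the classical monotonicity argument (Moreau 1977; Tanaka 1979) gives a pathwise error of order $\delta^{1/2}$.

**Theorem 4.2.** *Let $V$ and $\widetilde V$ both satisfy (1) and (2), and let them be $\delta$-close with $\varepsilon=n\delta/r\le1$. Let $T\ge\sigma^2$. Suppose that their Langevin diffusions have a common initial value, with density at most $\beta\min(\pi,\widetilde\pi)$. Then for every $p\ge2$*
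$$
\Big\|\sup_{t\le T}|X_t-\widetilde X_t|\Big\|_p\le C\beta^{1/p}\sqrt T\,\varepsilon^{3/4}\{p+\log(2n/\varepsilon)\}^7 .
$$

*Proof.* We join both potentials to a common third one by Moreau families. Taking convex conjugates in the definition of closeness shows that $V^*$ and $\widetilde V^*$ have a common domain $D$, on which
$$
|V^*(q)-\widetilde V^*(q)|\le\delta|q|+\varepsilon=\varepsilon(1+r|q|/n). \tag{17}
$$
Take $\mu\le r^2/n^2$ so small that $V_\mu$ and $\widetilde V_\mu$ still satisfy (2). For $0\le w\le1$ define
$$
\Psi(x,w)=\max_{q\in D}\big\{q\cdot x-(1-w)V^*(q)-w\widetilde V^*(q)-\mu|q|^2/2\big\},
$$
and put $\Psi=\infty$ for other $w$. This function is jointly convex and lower semicontinuous, with $\Psi(\cdot,0)=V_\mu$ and $\Psi(\cdot,1)=\widetilde V_\mu$. The maximiser is $q_w=\nabla_x\Psi(x,w)$, and it is continuous in $w\in[0,1]$.

Let $\Psi_0$ denote the corresponding supremum with $\mu=0$. Then $\Psi$ is the $\mu$-envelope of $\Psi_0$ in the variable $x$. The functions $U_\theta$ generated by $\Psi$ are therefore the values of the strongly convex problems
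$$
\min_{z,w}\ \{\Psi_0(z,w)+|z-x|^2/2\mu+w^2/2\theta\}.
$$
The minimiser $(z,w)$ is Lipschitz in $x$ and locally Lipschitz in $(\theta,x)$, and $\nabla U_\theta=(x-z)/\mu$. So $(U_\theta)$ is a Moreau family, and each $\nabla U_\theta$ is $\mu^{-1}$-Lipschitz.

We now check the assumptions of Theorem 3.1. By (17), $\Psi(x,w)\ge\min_{|e|\le\delta}V_\mu(x+e)-\varepsilon$. Hence $U_\theta\ge-\varepsilon$ and, by Property 2 applied to $V_\mu$,
$$
V_\mu\{x/(1+\delta/r)\}-3\varepsilon\le U_\theta(x)\le V_\mu(x).
$$
In particular $\kappa_\mu\le\int e^{-U_\theta}\le e^4\kappa_\mu$ for all $\theta$. These bounds give (a), and together with (3) they give (b). They also show that $\pi\le C\nu_\theta$, where $\nu_\theta\propto e^{-U_\theta}$.

To check (c), suppose that $w=w_\theta(x)>0$. For $0\le v<w$, minimality and (17) give
$$
(w^2-v^2)/2\theta\le\Psi(x,v)-\Psi(x,w)\le(w-v)\,\varepsilon(1+r|q_v|/n).
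$$
Divide by $w-v$ and let $v\uparrow w$. Since $q_w=\nabla U_\theta(x)$, we obtain $w/\theta\le\varepsilon(1+r|\nabla U_\theta|/n)$. Now $F_\theta=w\cdot w/\theta$ and $w\le\min(1,\sqrt{\theta F_\theta})$. Thus (c) holds with $\varepsilon_\theta=\varepsilon\min(1,\sqrt\theta)$ in place of $\varepsilon$.

As in the proof of Theorem 3.2, we integrate the sensitivity against $d\theta/\theta$. For $\theta\le\varepsilon^{-2}$ we use Theorem 3.1, and the range $1\le\theta\le\varepsilon^{-2}$ produces one extra logarithm. For $\theta>\varepsilon^{-2}$ we use (10) and $F_\theta\le1/\theta$, which give $|\xi_t|^2\le T/2\theta$. This range contributes at most $C\sqrt T\varepsilon$.

As $\theta\downarrow0$ we have $U_\theta\to V_\mu$, and as $\theta\to\infty$ we have $U_\theta\to U_\infty=\min_w\Psi(\cdot,w)$. The gradients converge locally uniformly, so the diffusions converge uniformly on $[0,T]$. The asserted bound therefore holds between the diffusions of $V_\mu$ and $U_\infty$. Exchanging $V$ and $\widetilde V$ leaves $U_\infty$ unchanged. The triangle inequality and the limit $\mu\downarrow0$ complete the proof. $\square$

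**Corollary 4.1.** *Let two convex bodies in $\mathbb R^n$ contain a fixed ball, lie in another fixed ball, and be at Hausdorff distance $\delta$. Then, uniformly over common starting points, their reflected Brownian motions satisfy*
$$
\Big\|\sup_{t\le T}|X_t-\widetilde X_t|\Big\|_2=O\{\delta^{3/4}\log^7(1/\delta)\}\qquad(\delta\downarrow0).
$$
*For the unit disc and a circumscribed regular polygon with sufficiently many sides, the left-hand side with $T=1$ is at least $c\delta^{3/4}$ for some common starting point.*

The upper bound follows from Theorem 4.2 by the argument of Corollary 3.1, with $\delta$ in place of $\lambda$.

For the lower bound, let $1/m$ be the angle subtended by a side, so that $\delta\asymp m^{-2}$. Repeat Step 3 in the proof of Theorem 3.3 with $\ell=1$ and without the ramp. This gives $\|\mathcal J(\widetilde X)\|_2\ge cm^{-3/2}$ for the stationary motion in the polygon, and hence for some fixed starting point. By (14), moving that point into the disc changes this norm by $O(\delta)$. For the motion in the disc $\mathcal J(X)=0$, because $\nabla Q$ is tangent to the circle. A second application of (14) gives the claim.

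## 5 Conclusion

We have shown that the Moreau approximation of a Langevin diffusion has worst-case strong order exactly $3/8$ over log-concave targets, in every dimension $n\ge2$. This reflects a more general stability law. Displacing a convex potential by a distance $\delta$ changes its Langevin paths by at most $\delta^{3/4}$, up to logarithms, and Moreau smoothing acts as a displacement by $\sqrt\lambda$. The result also gives a tuning rule, $\lambda\asymp h^{8/9}$, under which the relaxed proximal chain has strong order $1/3$ on every log-concave target.

The powers of the logarithms have not been optimised. We do not claim that the order $1/3$ is optimal for the chain (5), or that the dependence on $n$ is optimal at fixed $\lambda$. The proof relies on reversibility and on the symmetry of the Hessian, so it does not cover general monotone drifts or multiplicative noise. It would be interesting to know whether the exponent $3/8$ persists under the position-dependent metrics suggested by Pereyra (2016).
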